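# Round-Trip Times of Single-Spin-Flip Flat Histogram Algorithms for the Ising Model

Claude

*Autonomous unpublished manuscript*

Once its weights have converged, contour Monte Carlo is expected to move among the energy levels like a random walk, and to benefit from a bias toward low energies. We examine both expectations for the Ising ferromagnet with $N$ spins, fixed exact weights and single-spin-flip Metropolis moves. On a square torus whose side is a power of two, a round trip in energy takes at least $cN^{5/2}/\log^{10}N$ steps on average. This holds for the flat histogram and for every sampling distribution that is non-increasing in energy. It rules out, as asymptotic laws, both the random walk value $N^2$ and the numerical fit $N^{2.4}$. On a ring with $N$ divisible by four, sampled up to zero energy, the time is of order $N^4$ for the flat histogram and $N^3$ for the best sampling distribution. This gain is proportional to the number of levels, which is the largest order possible.

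**KEY WORDS:** Contour Monte Carlo; Critical Slowing Down; Ising Model; Multicanonical; Wang-Landau Algorithm.

## 1. INTRODUCTION

The multicanonical algorithm [1] and the Wang-Landau (WL) algorithm [2] reweight a system so that all energies are sampled equally often. Liang [3] introduced contour Monte Carlo (CMC), in which the sampling frequencies can be prescribed, and studied the convergence of its weights; see also [4]. He makes two remarks about the resulting sampler. One is that it reduces to a random walk among the energy subregions. The other, following [5], is that ergodicity often improves when low energies are favored. We ask how far these remarks can be turned into theorems.

Simulations by Dayal et al. [6] indicate that the flat histogram chain for the planar Ising model is slower than a random walk by a power of the volume. We know of no proof. The closest rigorous results concern dynamics at the critical temperature on a square of side $l$. There the relaxation time is at least of order $l^{7/4}$ sweeps [7], and Masaoka, Soejima and Watanabe [8] raised the exponent to 2. Their argument needs local interactions, whereas a flat histogram move depends on the total energy. We overcome this difficulty, and the resulting exponent exceeds the one measured in [6]. We also find the order of the largest gain that a non-flat histogram can bring.

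Section 2 defines the chain and its round-trip time. Section 3 describes the bounds, and Section 4 compares them with published simulations. The theorems and proofs are in the Appendix.

## 2. CONTOUR MONTE CARLO AFTER CONVERGENCE

Consider $N$ spins $\sigma_x=\pm1$ on a ring or a square torus, with nearest-neighbor energy
$$H(\sigma)=-\sum_{\{x,y\}:\,x\sim y}\sigma_x\sigma_y .$$
The phase space is $\{H\le h\}$, where $h\in[0,\infty]$ is a cutoff. Let $h_1<\cdots<h_m$ be the energies attained in it, and put $E_i=\{H=h_i\}$ and $g_i=|E_i|$. The number $m$ is of order $N$.

Let $\boldsymbol\pi=(\pi_1,\ldots,\pi_m)$ be the desired sampling distribution, with all $\pi_i>0$. CMC adjusts its weights so as to reach the density
$$f_{\pi}(\sigma)=\pi_i/g_i,\qquad \sigma\in E_i. \tag{1}$$
The flat choice $\pi_i=1/m$ is the target of the multicanonical and WL algorithms. Any fixed positive weights give a density of the form (1).

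In one step, a uniformly chosen spin is flipped with probability $\min\{1,f_\pi(\sigma')/f_\pi(\sigma)\}$, where $\sigma'$ is the proposed configuration. The *round-trip time* $T(\boldsymbol\pi)$ is the reciprocal of the stationary rate of trips $E_1\to E_m\to E_1$. The Dirichlet principle [9] gives
$$\frac1{T(\boldsymbol\pi)}=\min\{D_\pi(u):u=1\text{ on }E_1,\ u=0\text{ on }E_m\}, \tag{2}$$
where
$$D_\pi(u)=\frac1N\sum_{\{\sigma,\sigma'\}}\min\{f_\pi(\sigma),f_\pi(\sigma')\}\,[u(\sigma)-u(\sigma')]^2. \tag{3}$$
The sum runs over pairs differing in one spin. For comparison, a simple random walk on $m$ points has a round-trip time of order $m^2$.

## 3. ROUND-TRIP TIMES OF FLAT HISTOGRAM ALGORITHMS

Since $f_\pi\le m f_{\rm flat}$, Eqs. (2) and (3) imply
$$T(\mathrm{flat})\le m\,T(\boldsymbol\pi). \tag{4}$$
This elementary comparison holds for any finite system with symmetric proposals. The ring shows that its order cannot be improved. For $h=0$ and $N$ divisible by four, Theorem 2 gives
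$$T(\mathrm{flat})\asymp N^4,\qquad \inf_{\boldsymbol\pi}T(\boldsymbol\pi)\asymp N^3,$$
where $\asymp$ means equality up to constant factors. The optimal order is attained by $\pi_i\propto i^{-a}$ for any $1<a<2$. Here the bias recommended in [3] gains as much as any choice could, although it does not restore the random walk scaling.

On a square torus whose side is a power of two, Theorem 1 gives
$$T(\boldsymbol\pi)\ge \frac{cN^{5/2}}{\log^{10}N}\qquad\text{whenever }\pi_1\ge\cdots\ge\pi_m. \tag{5}$$
The obstacle is a window of about $\sqrt N$ levels around the critical energy, ignoring logarithms. The system is disordered above the window and magnetized below it. Changing the phase takes at least about $N^2$ steps inside the window. A non-increasing $\boldsymbol\pi$ lets the chain spend at most a fraction of about $N^{-1/2}$ of its time there.

To prove this, we construct an order parameter that varies more slowly than the magnetization. We apply a Chebyshev polynomial of the critical heat-bath operator to the magnetization of a block. This use of Chebyshev polynomials comes from Gosset and Huang [10] and underlies [8]. The additional work is to show that the same function varies slowly in the flat histogram ensemble throughout the window, and that it distinguishes the two ends of the window.

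## 4. COMPARISON WITH NUMERICAL RESULTS

Using the exact density of states, Dayal et al. [6] measured tunneling times growing roughly as $N^{2.4}$ for the planar ferromagnet. By (5), this growth cannot persist. There is no conflict with their data, since the logarithm in (5) outweighs $N^{0.1}$ at accessible sizes.

Trebst, Huse and Troyer [11] optimized $\boldsymbol\pi$ numerically. They obtained a histogram peaked near the critical energy and reported times of order $(N\log N)^2$. Theorem 1 shows that a peak is necessary for such a time: some level in that region must receive at least $\sqrt N$ times its flat share, up to logarithms.

We do not claim that $5/2$ is the true exponent. With the numerical dynamic exponent $z\approx2.17$, the reasoning of Section 3 suggests $(3+z)/2\approx2.58$, but this is only a heuristic. Our bounds do not cover cluster moves, non-reversible chains, or the stage in which the weights are still changing.

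## APPENDIX A

Section A.1 states the theorems, and Section A.2 lists the results we quote. Sections A.3 and A.4 contain the proofs. The letters $c,C$ denote positive constants, independent of the system size and of $\boldsymbol\pi$, which may change from line to line.

### A.1. Two Theorems on the Round-Trip Time

**Theorem 1.** *Consider the $l\times l$ torus, where $l$ is a sufficiently large power of two, with $N=l^2$ and any cutoff $h\in[0,\infty]$. Put*
$$\pi^*=\max\{\pi_i:-3N/2\le h_i\le-4N/3\}.$$
*Then*
$$T(\boldsymbol\pi)\ge\frac{cN^{3/2}}{\pi^*\log^{10}N}.$$
*If $\boldsymbol\pi$ is non-increasing, then $\pi^*\le16/N$, so (5) holds. If $\boldsymbol\pi$ is flat, the lower bound in (5) also holds for the relaxation time, and for the integrated autocorrelation time of the indicator of some union $E_1\cup\cdots\cup E_j$.*

**Theorem 2.** *Consider the ring with $N$ divisible by four and $h=0$. Every $\boldsymbol\pi$ satisfies*
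$$T(\boldsymbol\pi)\ge cN^3/\max_i\pi_i .$$
*If $\pi_i\propto i^{-a}$ with $0\le a<2$, then $T(\boldsymbol\pi)\le C_aN^3/\pi_1$, where $C_a$ depends only on $a$.*

### A.2. Known Results on the Planar Ising Model

Let $\mu_\beta=e^{-\beta H}/Z(\beta)$ be the Boltzmann distribution on the torus, without cutoff. Write $\langle\cdot\rangle_\beta$ for its expectation and $\bar H(\beta)=\langle H\rangle_\beta$. The subscript $c$ refers to the critical value $\beta_c$.

Distances are in the maximum norm, and $\Lambda_r=[-r,r]^2$. The free and wired Fortuin-Kasteleyn (FK) measures are denoted by $\phi^0$ and $\phi^1$. We use their standard properties [12]: the coupling with spins, monotonicity in $\beta$ and in the boundary condition, the domain Markov property, and planar duality. We also use the following facts.

**(K1)** *Exact solution* [13]. Let $s=\sinh2\beta$ and
$$Q(k)=(1-s)^2+s(2-\cos k_1-\cos k_2).$$
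Let $K_a$ and $K_p$ be the sets of $l$ angles with $e^{ilk}=-1$ and $e^{ilk}=1$, and put $Z_{uv}=\prod_{k\in K_u\times K_v}2Q(k)^{1/2}$. Then
$$Z=\tfrac12(Z_{aa}+Z_{ap}+Z_{pa}\pm Z_{pp}),$$
with the sign of $\beta-\beta_c$. Also, $\bar H(\beta_c)/N\to-\sqrt2$.

**(K2)** *Critical one-arm bounds* [14]. At $\beta_c$,
$$\phi^0_{\Lambda_{2r}}(0\leftrightarrow\partial\Lambda_r)\ge cr^{-1/8},\qquad \phi^1_{\Lambda_r}(0\leftrightarrow\partial\Lambda_r)\le Cr^{-1/8}.$$
The second probability bounds $|\langle\sigma_0\rangle|$ in $\Lambda_r$ under every boundary condition.

**(K3)** *Decay above the critical temperature.* For $\beta_c/2\le\beta<\beta_c$,
$$\phi^1_{\Lambda_r}(0\leftrightarrow\partial\Lambda_r)\le Cr\,e^{-c(\beta_c-\beta)r}.$$
This is the Simon-Lieb inequality [15] combined with $\langle\sigma_0\sigma_x\rangle\le e^{-\tau\|x\|}$ on $\mathbb Z^2$, where $\tau=-2\beta-\log\tanh\beta$ is the exact inverse correlation length [13].

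**(K4)** *Newman's inequality* [16]. If $M$ is a linear combination of spins with non-negative coefficients, then $\langle e^{tM}\rangle_\beta\le\exp\{t^2\langle M^2\rangle_\beta/2\}$ for real $t$.

**(K5)** *Chessboard estimate* [17]. Tile the torus by $n=(l/b)^2$ closed squares $B$ of side $b$ that share their boundary sites, with $l/b$ even. Let $F_B\ge0$ depend on the spins in $B$, and suppose that reflections in the sides map the $F_B$ to one another. Then $\langle F_B\rangle_\beta\le\langle\prod_{B'}F_{B'}\rangle_\beta^{1/n}$.

### A.3. Proof of Theorem 1

Put
$$\lambda=\log l,\qquad \kappa=\lambda^6/l,\qquad I=[\beta_c-2\kappa,\beta_c+2\kappa].$$
Let $b$ be the largest power of two not exceeding $l/\lambda^{12}$, and tile the torus by $n=(l/b)^2$ blocks as in (K5).

A quantity is *negligible* if it is $O(l^{-q})$ for every $q$, uniformly in the block and in $\beta\in I$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

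All energies are multiples of four. Let $g(e)$ be the number of configurations of energy $e$, and let $\mathbb E_e$ be the uniform average over them. Define
$$e_0=\bar H(\beta_c-\kappa),\qquad e_1=\bar H(\beta_c+\kappa),$$
$$W=4\mathbb Z\cap[e_1-8,e_0+8],\qquad W'=4\mathbb Z\cap\bar H(I).$$

**Lemma 3.**

*(a) For $|\beta-\beta_c|\le\beta_c/2$, we have $cN\le\mathrm{Var}_\beta H\le CN\lambda$.*

*(b) If $\beta\in I$, $e\in4\mathbb Z$ and $|e-\bar H(\beta)|\le8$, then $\mu_\beta(H=e)\ge l^{-C}$.*

*(c) For $e\in W'$, we have $\log g(e+4)-\log g(e)=4\beta_c+O(\kappa)$.*

*Proof:* The product of $2(\cosh\gamma-\cos k)$ equals $2\cosh l\gamma+2$ over $K_a$ and $2\cosh l\gamma-2$ over $K_p$. Applying this with $\cosh\gamma=s+1/s-\cos k_1$ gives $Z_{pp}\le Z_{pa}=Z_{ap}\le Z_{aa}$. Hence $Z_{aa}/2\le Z\le2Z_{aa}$.

Let $\Phi=\log Z_{aa}$. On $[\beta_c/4,2\beta_c]$ we have $(\partial_\beta Q)^2\le CQ$ and $|\partial_\beta^2Q|\le C$. Therefore
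$$|\Phi''|\le C\sum_{k\in K_a\times K_a}Q(k)^{-1}\le CN\lambda .$$
For $t=\pm(N\lambda)^{-1/2}$, Taylor's theorem gives
$$\langle e^{t(H+\Phi'(\beta))}\rangle_\beta=e^{t\Phi'(\beta)}Z(\beta-t)/Z(\beta)\le C.$$
This proves the upper bound in (a).

For the rest we condition on a sublattice, as in [18]. Call an odd site *active* if its four neighbors sum to $\pm2$, and let $\nu$ be the number of active sites. There are $N/16$ odd sites with disjoint neighborhoods. Each is active with probability at least $c$, whatever the spins outside its neighborhood. Thus $\nu\ge cN$ except with probability $e^{-cN}$.

Given all spins except the active ones,
$$H=H_0+4Y,\qquad Y\sim\mathrm{Binomial}(\nu,p),\qquad p=(1+e^{4\beta})^{-1}.$$
This proves the lower bound in (a).

Write $e=H_0+4y$. The variable $4(y-\nu p)=(e-H)+4(Y-\nu p)$ has second moment $O(N\lambda)$. With probability at least $1/2$, therefore, $\nu\ge cN$ and $|y-\nu p|\le C\sqrt{N\lambda}$. On this event Stirling's formula gives $P(Y=y)\ge l^{-C}$, which proves (b).

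If $\nu\ge cN$ and $|y-\nu p|\le l\lambda$, then
$$\frac{P(Y=y+1)}{P(Y=y)}=\frac{(\nu-y)p}{(y+1)(1-p)}=1+O(\lambda/l).$$
By Hoeffding's inequality, the other cases contribute negligibly to $\mu_\beta(H=e)$ and $\mu_\beta(H=e+4)$. In view of (b),
$$e^{-4\beta}g(e+4)/g(e)=1+O(\lambda/l).$$
Choosing $\beta\in I$ with $\bar H(\beta)=e$ proves (c). □

We record three consequences. First, by (b), an event that holds w.o.p. under $\mu_\beta$ also holds w.o.p. on each level within 8 of $\bar H(\beta)$. Second, since $\bar H'=-\mathrm{Var}_\beta H$, we have $|W'|\le Cl\lambda^7$ and $e_0-e_1\ge cl\lambda^6$, and $\bar H(I)$ extends at least $cl\lambda^6$ beyond $W$ on both sides. Third, integrating (a) twice gives
$$\langle e^{t(H-\bar H(\beta_c))}\rangle_c\le e^{Ct^2N\lambda},\qquad |t|\le\beta_c/2. \tag{6}$$

In the block $B=[0,b]^2$, call the sites of $[b/4,3b/4)^2$ *marked*, and do likewise in the other blocks. Put
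$$M_B=b^{-15/8}\sum_{x\in B\text{ marked}}\sigma_x .$$
Let $\mu_\beta^\xi$ be the Boltzmann distribution of the interior of $B$ given the boundary spins $\xi$. Write $\nabla_xF$ for the change in $F$ when the spin at $x$ is flipped.

**Lemma 4.** *There is a function $G_B$ of the interior spins of $B$ such that, for every $\xi$,*
$$\mu_c^\xi(G_B)=\mu_c^\xi(M_B),\qquad \mu_c^\xi(G_B^2)\le\mu_c^\xi(M_B^2)\le C,\qquad \mu_c^\xi\Big(\sum_x(\nabla_xG_B)^2\Big)\le \frac C{b^2}.$$

*Proof:* For marked sites $x,y$ at distance $d\ge3$, condition on the boundaries of the boxes of radius $\lfloor d/3\rfloor$ around them. By (K2), $|\mu_c^\xi(\sigma_x\sigma_y)|\le Cd^{-1/4}$. Summing gives $\mu_c^\xi(M_B^2)\le C$.

For an interior site $x$, let $\Pi_x$ be the critical conditional expectation given all other spins. It is an orthogonal projection in $L^2(\mu_c^\xi)$, and it commutes with $\Pi_y$ unless $x\sim y$. Let $\Pi_o$ and $\Pi_e$ be the products over the odd and even interior sites. The operator $P=\Pi_o\Pi_e\Pi_o$ is self-adjoint with spectrum in $[0,1]$.

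With $J=b/32$, define a polynomial $q$ of degree $J$ by
$$q(\cos^2\theta)=\frac{\sin(2J+1)\theta}{(2J+1)\sin\theta}.$$
Then $q(1)=1$, and on $[0,1]$ we have $|q|\le1$ and $(1-t)q(t)^2\le(2J+1)^{-2}$. Set
$$v=q(P)M_B,\qquad w=\Pi_ov,\qquad G_B=\Pi_ew.$$
Each application of $\Pi_o$ or $\Pi_e$ enlarges the set of spins on which a function depends by at most one lattice step. Since $3J+2<b/4$, the function $G_B$ does not depend on $\xi$. The mean is preserved and the norm does not increase, which gives the first two assertions. Moreover,
$$\|w\|^2-\|G_B\|^2\le(v,(1-P)v)\le C/b^2. \tag{7}$$

We pass to single flips by the argument of Anshu, Arad and Vidick [19]. Enumerate the even interior sites as $y_1,y_2,\ldots$, and put
$$w_0=w,\qquad w_j=\Pi_{y_j}w_{j-1},\qquad d_j=\|w_j-w_{j-1}\|.$$
Then $\sum_jd_j^2$ equals the left side of (7). For odd $x$, the quantity $\|(1-\Pi_x)w_j\|$ vanishes at $j=0$. At step $j$ it increases by at most $d_j$ if $y_j\sim x$, and otherwise it does not increase. Hence
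$$\|(1-\Pi_x)G_B\|^2\le4\sum_{j:\,y_j\sim x}d_j^2.$$
For even $x$ the left side is zero. Summing over $x$ gives at most $16\sum_jd_j^2\le C/b^2$. Finally, $\|\nabla_xG_B\|^2\le C\|(1-\Pi_x)G_B\|^2$, because single-spin conditional probabilities are bounded below. □

The next lemma transfers such estimates to other temperatures and to the flat histogram ensemble.

**Lemma 5.** *Let $F\ge0$ be a function of the spins in $B$.*

*(a) For $\beta\in I$ there is $\delta(\xi)\ge0$, independent of $F$ and with $\langle\delta\rangle_\beta$ negligible, such that*
$$\mu_\beta^\xi(F)\le(1+C\lambda^{-4})\,\mu_c^\xi(F)+\delta(\xi)\max F.$$

*(b) If $F\le N^2$, then, up to a negligible term,*
$$\sum_{e\in W}\mathbb E_eF\le Cl\lambda^7\max_\xi\mu_c^\xi(F).$$

*Proof:* Let $R_B(\sigma,\sigma')$ be the kernel that redraws the interior of $B$ from $\mu_c^\xi$, and put $\Delta=H(\sigma')-H(\sigma)$. We first show that, for $\sigma\sim\mu_\beta$,
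$$|\Delta|\le b\lambda^2\quad\text{w.o.p.} \tag{8}$$

Apply (K5) to $F_B(\sigma)=\sum_{\sigma'}R_B(\sigma,\sigma')e^{t\Delta}$ with $t=\pm1/b$. The product of the $F_B$ is the conditional mean of $e^{t(H(\sigma'')-H(\sigma))}$, where $\sigma''$ is obtained by redrawing all blocks. If $\sigma\sim\mu_c$, then $\sigma''\sim\mu_c$. Jensen's inequality gives
$$\mu_\beta/\mu_c\le e^{-(\beta-\beta_c)(H-\bar H(\beta_c))}.$$
Since $|\beta-\beta_c|\le1/b$, the Cauchy-Schwarz inequality and (6) yield
$$\Big\langle\prod_BF_B\Big\rangle_\beta\le e^{CN\lambda/b^2}=e^{Cn\lambda}.$$
Thus $\langle F_B\rangle_\beta\le e^{C\lambda}$, and Markov's inequality proves (8).

(a) Given $\xi$, the interiors $\sigma$ and $\sigma'$ are independent, with laws $\mu_\beta^\xi$ and $\mu_c^\xi$. Let $\delta(\xi)$ be the probability that $|\Delta|>b\lambda^2$. For all other pairs,
$$\mu_\beta^\xi(\sigma)\mu_c^\xi(\sigma')=e^{(\beta-\beta_c)\Delta}\mu_c^\xi(\sigma)\mu_\beta^\xi(\sigma'),\qquad |(\beta-\beta_c)\Delta|\le2\lambda^{-4}.$$
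Multiply by $F(\sigma)$ and sum.

(b) The left side equals
$$\sum_{\sigma:\,H(\sigma)\in W}\ \sum_{\sigma'}\frac{R_B(\sigma,\sigma')}{g(H(\sigma))}F(\sigma).$$
Pairs with $|\Delta|>b\lambda^2$ contribute negligibly, by (8) and Lemma 3(b). For the others, $H(\sigma')\in W'$, and Lemma 3(c) gives
$$g(H(\sigma'))/g(H(\sigma))=e^{\beta_c\Delta+O(\lambda^{-4})}.$$
Since $R_B(\sigma,\sigma')=e^{-\beta_c\Delta}R_B(\sigma',\sigma)$, it follows that
$$\frac{R_B(\sigma,\sigma')}{g(H(\sigma))}\le2\,\frac{R_B(\sigma',\sigma)}{g(H(\sigma'))}.$$
Summing over $\sigma$ and then over $\sigma'$ gives at most $2|W'|\max_\xi\mu_c^\xi(F)$. □

Let a tilde denote truncation to $[-\lambda^2,\lambda^2]$. Our order parameter is
$$S=\frac1n\sum_B\widetilde G_B.$$

**Lemma 6.** *W.o.p., $|S|\le C\lambda^{-2}$ under $\mu_{\beta_c-\kappa}$, and $|S|\ge c\lambda^{-1}$ under $\mu_{\beta_c+\kappa}$.*

*Proof:* Put $X=n^{-1}\sum_BM_B$. Steps (i) and (ii) apply at both temperatures.

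(i) *Comparison of $S$ with $X$.* Lemmas 4 and 5(a) give $\langle M_B^2\rangle_\beta\le C$. By (K4), w.o.p. $|M_B|\le\lambda$ in all blocks, and then $M_B=\widetilde M_B$.

Also, w.o.p. $\delta(\xi)\le\lambda^{-4}$ in all blocks. In that case Lemma 5(a), applied to indicators, shows that $\mu_\beta^\xi$ and $\mu_c^\xi$ are within $C\lambda^{-4}$ in total variation. By Lemma 4, $|\mu_c^\xi(\widetilde G_B-\widetilde M_B)|\le C\lambda^{-2}$. Since $|\widetilde G_B-\widetilde M_B|\le2\lambda^2$, a bound of the same order holds under $\mu_\beta^\xi$.

Given all block boundaries, these $n\ge\lambda^{24}$ variables are independent. Hoeffding's inequality gives $|S-X|\le C\lambda^{-2}$ w.o.p.

(ii) *Small clusters.* In the FK representation, each cluster $\mathcal C$ receives an independent fair sign. Let $M_{B,\mathcal C}$ be $b^{-15/8}$ times its number of marked sites in $B$. Then
$$X=\sum_{\mathcal C}\pm X_{\mathcal C},\qquad X_{\mathcal C}=\frac1n\sum_BM_{B,\mathcal C}.$$
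The sum $\sum_{\mathcal C}M_{B,\mathcal C}^2$ is the conditional mean of $M_B^2$ given the clusters. As $|M_B|\le N$ always and $|M_B|\le\lambda$ w.o.p., this sum is at most $2\lambda^2$ w.o.p.

Put $r=\lceil l/\lambda^4\rceil$, and call a cluster *small* if its diameter is less than $r$. A small cluster meets at most $C(r/b)^2$ blocks. By the Cauchy-Schwarz inequality, w.o.p.
$$\sum_{\mathcal C\text{ small}}X_{\mathcal C}^2\le C(r/b)^2\lambda^2/n\le C\lambda^{-6}.$$
By Hoeffding's inequality, the small clusters contribute at most $\lambda^{-2}$ to $|X|$ w.o.p.

(iii) *The case $\beta_c-\kappa$.* Since $\kappa r\ge\lambda^2$, (K3) shows that w.o.p. all clusters are small. This proves the first assertion.

(iv) *The case $\beta_c+\kappa$.* The dual inverse temperature is at most $\beta_c-c\kappa$. Compare with the free measure in a box, whose dual is wired. By (K3), w.o.p. all dual clusters are small.

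Lift such a configuration periodically to the plane. Each finite cluster is surrounded by a dual circuit, so it is small. Two infinite clusters would be separated by an infinite dual path. Hence at most one cluster $\mathcal C^*$ of the torus is not small, and it contains every site connected to distance $r$.

Choose $c(l/r)^2$ disjoint boxes of radius $3r$. Let $Y_j$ count the marked sites that lie within distance $r$ of the $j$th center and are connected to distance $r$ from themselves. These variables are increasing, and the FK measure dominates the product of the free critical measures on the boxes. Under that product, (K2) gives
$$EY_j\ge cr^{15/8},\qquad EY_j^2\le C\sum_{x,y\in\Lambda_r}(1+\|x-y\|)^{-1/4}\le Cr^{15/4}.$$
The second bound uses disjoint boxes around $x$ and $y$, as in Lemma 4.

By the Paley-Zygmund inequality, $Y_j\ge cr^{15/8}$ with probability at least $c$. There are at least $c\lambda^8$ independent boxes, so w.o.p. $\sum_jY_j\ge cl^2r^{-1/8}$. Consequently
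$$X_{\mathcal C^*}\ge c(b/r)^{1/8}\ge c\lambda^{-1}.$$
Together with (i) and (ii), this proves the second assertion. □

*Proof of Theorem 1:* By (K1) and Lemma 3(a), $W\subset[-3N/2,-4N/3]$ for large $l$. Define
$$u_0=\min\{1,(\lambda^{3/2}|S|-1)^+\},\qquad 
u=\begin{cases}1,&H\le e_1,\\ u_0,&e_1<H<e_0,\\ 0,&H\ge e_0.\end{cases}$$
The function $u$ is admissible in (2).

A flip changes $H$ by at most 8. Thus only pairs with both energies in $W$ contribute to $D_\pi(u)$. By Lemmas 3(b) and 6, $u=u_0$ w.o.p. on every level in $W$. Pairs containing a configuration with $u\ne u_0$ therefore contribute at most $\pi^*$ times a negligible quantity.

A flip changes at most one $\widetilde G_B$, so
$$\sum_x(\nabla_xu_0)^2\le\frac{\lambda^3}{n^2}\sum_B\sum_x(\nabla_x\widetilde G_B)^2.$$
Truncation does not increase differences. Apply Lemmas 4 and 5(b) to $F=\sum_x(\nabla_x\widetilde G_B)^2$, which is at most $4\lambda^4N$. Using $nb^2=N$, we obtain
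$$D_\pi(u)\le\frac{C\pi^*}{N}\cdot\frac{\lambda^3}{n^2}\cdot n\cdot\frac{l\lambda^7}{b^2}=\frac{C\pi^*\lambda^{10}}{N^{3/2}}. \tag{9}$$
The first assertion follows from (2).

Flipping $j$ spins of one sublattice in a ground state gives energy $-2N+8j$. Hence at least $N/16$ levels lie below $-3N/2$. If $\boldsymbol\pi$ is non-increasing, each has mass at least $\pi^*$, so $\pi^*\le16/N$.

Now let $\boldsymbol\pi$ be flat, let $P_\pi$ be the transition matrix, and let $v$ be the centered indicator of $\{H\le e_1\}$. At least $N/6$ levels lie above $e_0$, and $m\le N+1$. Therefore
$$\mathrm{Cov}(u,v)=f_\pi(H\le e_1)\,[1-f_\pi(u)]\ge c,$$
and so $\mathrm{Var}(u)\ge c$. The relaxation time is at least $\mathrm{Var}(u)/D_\pi(u)$. The integrated autocorrelation time of $v$ is $2(v,(1-P_\pi)^{-1}v)/\mathrm{Var}(v)-1$, possibly infinite, and the Cauchy-Schwarz inequality gives
$$(v,(1-P_\pi)^{-1}v)\ge\mathrm{Cov}(u,v)^2/D_\pi(u).$$
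Both remaining claims follow from (9). □

### A.4. Proof of Theorem 2

*Proof:* A *wall* is a bond joining opposite spins. The level $E_{k+1}$ consists of the configurations with $2k$ walls, $0\le k\le N/4$.

(i) *Lower bound.* Let $M=\sum_x\sigma_x$ and $u=(2|M|/N-1)^+$. Then $u=1$ on $E_1$. A configuration in $E_m$ has $N/4$ domains of each sign, so $u=0$ there.

A flip changes $u$ by at most $4/N$, and only if both configurations have $|M|\ge N/2$. Assign each pair in (3) to a member with the larger number $2k$ of walls, breaking ties arbitrarily. In that member the flipped spin touches a wall, which leaves at most $4k$ choices. With $P_k$ the uniform distribution on $E_{k+1}$,
$$D_\pi(u)\le\frac{64}{N^3}\sum_{k\ge1}k\,\pi_{k+1}P_k(|M|\ge N/2).$$

The number of configurations with $2k$ walls and $j$ plus spins is
$$\frac Nk\binom{j-1}{k-1}\binom{N-j-1}{k-1}.$$
Thus $j$ is distributed as the median of a uniform $(2k-1)$-subset of $\{1,\ldots,N-1\}$. If $j\le N/4$, more than half of the subset lies in a fixed set of density at most $1/3$. The same is true if $j\ge3N/4$. Hoeffding's inequality for sampling without replacement gives
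$$P_k(|M|\ge N/2)\le2e^{-(2k-1)/18}.$$
Hence $D_\pi(u)\le CN^{-3}\max_i\pi_i$, as required.

(ii) *Upper bound.* We compare $f_\pi$ with a mixture of Boltzmann distributions, in the manner of [20]. Let $u$ be a minimizer in (2) with $0\le u\le1$, extended by zero to $\{H>0\}$. No flip jumps over the level $H=0$, so the extension creates no new nonzero differences.

Write $\mu_p$ for the Boltzmann distribution with $p=(1+e^{2\beta})^{-1}$. Define $D_p$ by (3) with $\mu_p$ in place of $f_\pi$. Under $\mu_p$, the number $w$ of walls is $\mathrm{Binomial}(N,p)$ conditioned to be even. The conditioning event has probability at least $1/2$, so $\mathrm{Var}_pw\le2Np(1-p)$.

The heat-bath chain on the ring has spectral gap $(1-\tanh2\beta)/N\ge p^2/N$ [9], and its Dirichlet form is at most $D_p$. Therefore
$$\Big(\frac{d}{dp}\mu_p(u)\Big)^2=\frac{\mathrm{Cov}_p(u,w)^2}{p^2(1-p)^2}\le\frac{4N^2}{p^3}D_p(u). \tag{10}$$

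Let $\rho(p)=N(Np)^{-a}$. All integrals below are over $1/(4N)\le p\le1/2$. For $w=2(i-1)$ and $U\sim\mathrm{Beta}(w+1,N-w+1)$,
$$\int\rho(p)\mu_p(E_i)\,dp\le2E\big[(NU)^{-a};NU\ge1/4\big]\le Ci^{-a}.$$
The last step is immediate for $w=0$. For $w\ge2$ it follows from Jensen's inequality and $EU^{-2}=N(N+1)/[w(w-1)]$.

Both $\mu_p$ and $f_\pi$ are constant on levels. It follows that $\int\rho\,\mu_p(\sigma)\,dp\le Cf_\pi(\sigma)/\pi_1$ on $\{H\le0\}$, and hence
$$\int\rho(p)D_p(u)\,dp\le CD_\pi(u)/\pi_1. \tag{11}$$

At $p=1/(4N)$ we have $\mu_p(u)\ge\mu_p(E_1)\ge3/4$. At $p=1/2$ the energy is symmetric about zero, so $\mu_p(u)\le1/2$. The Cauchy-Schwarz inequality, (10) and (11) now give
$$\frac1{16}\le\int\rho D_p(u)\,dp\int\frac{4N^2}{p^3\rho}\,dp\le\frac{CD_\pi(u)}{\pi_1}\,N^3\int_{1/4}^\infty x^{a-3}dx .$$
The last integral is finite because $a<2$. Since $D_\pi(u)=1/T(\boldsymbol\pi)$, this is the upper bound. □
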